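# A Short Correctness Proof for Variable Elimination in Influence Diagrams with Partially Ordered Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wilson and Marinescu proved that variable elimination computes the maximal expected utilities of an influence diagram, up to equivalence under dominance and convex combination. Their theorem concerns finite diagrams with no forgetting. Uncertainty values form a positive semifield, and utility values form a semimodule with a compatible partial order. This paper gives a short, self-contained proof under the same assumptions. One induction, over subcollections of the uncertainty functions, shows that the algorithm is well defined. A second shows that each elimination step only discards utility values that are dominated by convex combinations of those it keeps. The proof also shows that every value returned is the expected utility of a deterministic policy.

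*Keywords:* Influence diagrams, variable elimination, partially ordered utility, semirings, convexity

## 1. Introduction

An influence diagram describes a sequential decision problem by local uncertainty and utility functions. Variable elimination solves the problem while keeping these functions factored. When utilities are only partially ordered, as with several objectives, the algorithm has to work with sets of utility values.

Wilson and Marinescu [1, 2] gave axioms under which this computation is correct up to a natural equivalence. Their central result [1, Theorem 4 and Corollary 1] has to overcome two obstacles. First, when a decision is eliminated, each individual uncertainty function must be independent of it. Second, the law $(p+q)A=pA+qA$ fails for sets $A$ of utility values.

### 1.1. Contributions

We prove their result from the axioms, with a simpler treatment of each obstacle.

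- Independence is proved in [1, Appendix, Part B] by maintaining an explicit representation of every intermediate function, using five lemmas and an invariant with five clauses. We instead make one assertion about *all subcollections* of the current functions. An elimination step merely rewrites an instance of this assertion, so no representation has to be maintained.
- The missing law is restored in [1] by developing the convex closures of sums and unions, forming a quotient structure, and applying a separate elimination theorem to it. We use a one-sided relation, "$A$ is a core of $B$", for which a single elementary lemma suffices. The theorem then follows by direct induction.

### 1.2. Outline of the Article

Section 2 defines the framework and the algorithm. Section 3 proves independence and Section 4 introduces cores. Section 5 states and proves the main theorem. Section 6 discusses earlier work, and Section 7 concludes.

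## 2. Preliminaries

The framework in this section is that of [1].

### 2.1. Uncertainty and Utility Values

**Definition 1 (ordered u.u.v. structure).** An *uncertainty-utility values structure respecting a partial order* consists of the following.

- A commutative semiring $Q$, in which non-zero elements are invertible and $p+q=0$ implies $p=q=0$.
- A commutative monoid $(U,+,0)$ with a product $Q\times U\to U$ satisfying
$$1u=u,\quad 0u=0,\quad p(qu)=(pq)u,\quad q(u+v)=qu+qv,\quad (p+q)u=pu+qu.$$
- A partial order $\preceq$ on $U$ such that $u\preceq v$ implies $u+w\preceq v+w$ and $qu\preceq qv$, for all $w\in U$ and $q\in Q$.

These laws give $q0=q(0u)=0u=0$ in $U$.

The letters $A,B,C$ denote non-empty finite subsets of $U$, and $\max A$ is the set of maximal elements of $A$. Put $A+B=\{a+b:a\in A,\,b\in B\}$ and $qA=\{qa:a\in A\}$. Addition of sets is commutative and associative, with identity $\{0\}$. The first four displayed laws carry over to sets, and both operations distribute over union.

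A *convex combination* is a finite sum $\sum_j w_ja_j$ with $w_j\in Q$ and $\sum_jw_j=1$.

**Definition 2 (equivalence).** Let $H(A)$ be the set of $u\in U$ such that $u\preceq c$ for some convex combination $c$ of elements of $A$. Write $A\equiv B$ if $H(A)=H(B)$.

Thus $A\equiv B$ says that each convex combination from either set is dominated by one from the other, as in [1, Definition 26].

### 2.2. Influence Diagram Systems

Variables have finite non-empty domains. A function *involves* the variables in its scope. It *does not depend on* a variable if changing that variable alone never changes its value. Operations and relations on functions are pointwise, and collections are multisets. Empty products are $1$, and empty sums are $0$ or $\{0\}$.

**Definition 3 (ID-system).** An *ID-system* is a finite directed acyclic graph on chance and decision variables, together with two finite collections.

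- $\Phi$ has one $Q$-valued function $P_X$ for each chance variable $X$. Its scope is $X$ and the parents of $X$, and $\sum_XP_X$ is constant.
- $\Psi$ consists of $U$-valued functions.

The decisions are totally ordered. Each decision and its parents are parents of all later decisions (*no forgetting*).

A *legal elimination sequence* lists the variables as $Y_1,\dots,Y_n$ so that the variables preceding each decision are exactly its parents. Given no forgetting, this restates [1, Definition 20]. We fix such a sequence.

Write $\bigotimes(\Phi,\Psi)=(\prod\Phi)(\sum\Psi)$. A *policy* $\pi$ assigns a value to each decision, for each assignment to its parents. Its *expected utility* $EU_\pi$ is the sum of $\bigotimes(\Phi,\Psi)$ over the complete assignments whose decisions agree with $\pi$.

### 2.3. Elimination of Variables

Let $\Psi^*$ be $\Psi$ with every value $u$ replaced by $\{u\}$. Let $\mathbb M_i$ be summation over $Y_i$ for a chance variable, and union over $Y_i$ for a decision. The *unfactored computation* is
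$$V_n=\bigotimes(\Phi,\Psi^*),\qquad V_{i-1}=\mathbb M_iV_i .$$

The *algorithm* starts from $(\Phi_n,\Psi_n)=(\Phi,\Psi^*)$. For $i=n,\dots,1$, it obtains $(\Phi_{i-1},\Psi_{i-1})$ from $(\Phi_i,\Psi_i)$ by eliminating $Y=Y_i$. Functions not involving $Y$ are kept.

- **Chance variable.** Let $p$ be the product of the members of $\Phi_i$ involving $Y$. Replace these members by $s=\sum_Yp$. Replace each $\psi\in\Psi_i$ involving $Y$ by $\psi'=s^{-1}\sum_Yp\psi$, with the convention $0^{-1}=0$.
- **Decision variable.** Choose a value of $Y$ and substitute it in all members of $\Phi_i$. Replace the members of $\Psi_i$ involving $Y$ by the union over $Y$ of their sum.

The output is $R=\bigotimes(\Phi_0,\Psi_0)$. The result $A$ of any sum or union of sets in the algorithm may be *pruned* to $\max A$. Pruning every time gives the operations $+'$ and $\vee$ of [1].

A variable leaves a scope only when it is eliminated. Hence, in a chance step, at least one member of $\Phi_i$ involves $Y$.

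In [1] the decision step is defined only if no member of $\Phi_i$ depends on $Y$. Proposition 1 shows that this condition always holds, so the two descriptions agree.

**Example 1.** A fair coin is observed, and then a decision selects a utility from $A=\{(4,0),(0,4),(1,1)\}$. The order is componentwise. No utility function involves the coin, so $R=A$. However, $V_0=\frac12A+\frac12A$ also contains $(2,2)$, which is maximal and dominates $(1,1)$. So neither of $R$ and $\max V_0$ contains the other, and equivalence cannot be improved to equality.

## 3. Uncertainty Functions at a Decision Variable

**Proposition 1 (independence).** *If $Y_i=D$ is a decision, then no member of $\Phi_i$ depends on $D$.*

**Proof:** Call a chance variable *late* if it comes after $D$ in the sequence. For a collection $\Gamma$ of uncertainty functions, let $\sigma(\Gamma)$ be $\prod\Gamma$ summed over all the late variables that $\Gamma$ involves. We prove, for $j=n,\dots,i$:

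> For every subcollection $\Gamma$ of $\Phi_j$, the function $\sigma(\Gamma)$ does not depend on $D$.

This suffices, because each $\phi\in\Phi_i$ involves no late variable, and so $\sigma(\{\phi\})=\phi$.

*Base case.* Let $\Gamma=\{P_X:X\in T\}$, and let $S$ be the set of descendants of $D$ in $T$. Every variable before $D$ is a parent of $D$, so by acyclicity all members of $S$ are late. In $\sigma(\Gamma)$, sum over $S$ first, taking children before parents.

When $X\in S$ is reached, its children in $T$, which all lie in $S$, have been dealt with. So $P_X$ is the only remaining factor involving $X$, and the sum replaces it by a constant. We are left with a constant times $\prod_{X\in T\setminus S}P_X$. This does not involve $D$, since every child of $D$ in $T$ lies in $S$. The remaining sums cannot introduce a dependence on $D$.

*Inductive step.* Assume the assertion for some $j>i$, and let $\Gamma\subseteq\Phi_{j-1}$.

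If $Y_j$ is a decision, then $\Gamma$ comes from some $\Gamma'\subseteq\Phi_j$ by fixing $Y_j$. So $\sigma(\Gamma)$ is $\sigma(\Gamma')$ with $Y_j$ fixed, and does not depend on $D$.

If $Y_j$ is a chance variable, then either $\Gamma\subseteq\Phi_j$, and we are done, or $\Gamma$ contains the new function $s$. In that case replace $s$ by the functions from which it was formed, obtaining $\Gamma'\subseteq\Phi_j$. No other member of $\Gamma$ involves $Y_j$, so distributivity gives $\prod\Gamma=\sum_{Y_j}\prod\Gamma'$. The variables of $\Gamma'$ are those of $\Gamma$ together with the late variable $Y_j$. Hence $\sigma(\Gamma)=\sigma(\Gamma')$. $\square$

## 4. Cores of Sets of Utility Values

**Definition 4 (core).** $A$ is a *core* of $B$, written $A\sqsubseteq B$, if $A\subseteq B\subseteq H(A)$.

**Lemma 1.**

*(i) $A\sqsubseteq B$ if and only if $A\subseteq B$ and $A\equiv B$. In particular, $\sqsubseteq$ is reflexive and transitive.*

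*(ii) If $A\sqsubseteq B$, then $qA\sqsubseteq qB$, $\;A+C\sqsubseteq B+C$ and $A\cup C\sqsubseteq B\cup C$.*

*(iii) $\max A\sqsubseteq A$.*

*(iv) If $\sum_jw_j=1$, then $A\sqsubseteq\sum_jw_jA$.*

**Proof:** (i) The operator $H$ is monotone and $B\subseteq H(B)$. So it is enough to show that $B\subseteq H(A)$ implies $H(B)\subseteq H(A)$. Suppose $u\preceq\sum_jw_jb_j$ and $b_j\preceq\sum_kv_{jk}a_{jk}$, with all right-hand sides convex combinations. Then $u\preceq\sum_{j,k}(w_jv_{jk})a_{jk}$, and these weights sum to $1$.

(ii) In each case the left set is contained in the right set. If $b\in B$ is dominated by a convex combination $\sum_jw_ja_j$ from $A$, then
$$qb+c\;\preceq\;\sum_jw_j(qa_j+c),$$
because $\sum_jw_jc=c$. Taking $c=0$ gives the first claim, and taking $q=1$ and $c\in C$ gives the second. For the third, both $B$ and $C$ lie in $H(A\cup C)$.

(iii) Each element of a finite set is dominated by a maximal element.

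(iv) Each $a\in A$ equals $\sum_jw_ja$, and each element of $\sum_jw_jA$ is a convex combination from $A$. $\square$

Consider an expression built from sets by sums, unions and scalar multiples. By (i) and (ii), replacing subexpressions by cores gives a core of its value. By (iii), this applies in particular to pruning.

## 5. Variable Elimination with Partially Ordered Utilities

We first identify the result of the unfactored computation, by the usual decision tree argument.

**Proposition 2.** *$V_0=\{EU_\pi:\text{policies }\pi\}$.*

**Proof:** The parents of a decision are exactly its predecessors. So a policy is a free choice of a value $\pi(\mathbf y)$ at each initial assignment $\mathbf y$ that ends just before a decision.

For an assignment $\mathbf y$ to $Y_1,\dots,Y_i$, let $e_\pi(\mathbf y)$ be the sum of $\bigotimes(\Phi,\Psi)$ over the complete extensions of $\mathbf y$ whose decisions after $Y_i$ agree with $\pi$. It uses only the choices at $\mathbf y$ and at extensions of $\mathbf y$. We show by downward induction that $V_i(\mathbf y)=\{e_\pi(\mathbf y):\text{policies }\pi\}$. This is immediate for $i=n$, and the case $i=0$ is the proposition.

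Let $\mathbf y$ assign $Y_1,\dots,Y_{i-1}$. If $Y_i$ is a chance variable, then $e_\pi(\mathbf y)=\sum_xe_\pi(\mathbf yx)$. The summands use disjoint sets of choices, so the possible totals form $\sum_xV_i(\mathbf yx)$. If $Y_i$ is a decision, then $e_\pi(\mathbf y)=e_\pi(\mathbf yd)$ with $d=\pi(\mathbf y)$. This choice is separate from those used after it, so the possible values form $\bigcup_dV_i(\mathbf yd)$. In both cases we obtain $V_{i-1}(\mathbf y)$. $\square$

**Theorem 1.** *Consider an ID-system over an ordered u.u.v. structure, and a legal elimination sequence. When a decision is eliminated, no current uncertainty function depends on it. The output $R$ of the algorithm satisfies*
$$R\;\equiv\;\max V_0\;\equiv\;V_0=\{EU_\pi:\text{policies }\pi\},\qquad R\subseteq V_0 .$$

In the notation of [1], for the sequence $\tau$, the set $V_0$ is $\mathbb M^{+,\cup}_\tau(\bigotimes(\Phi,\Psi^*))$. With full pruning, $R$ is $\bigotimes(\mathbb M^{+',\vee}_\tau(\Phi,\Psi^*))$. So Theorem 1 includes their Theorem 4 and Corollary 1.

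**Proof:** By Propositions 1 and 2 and Lemma 1(i) and (iii), it is enough to prove $R\sqsubseteq V_0$. Let $F_i=\bigotimes(\Phi_i,\Psi_i)$, where this product and sum are evaluated without pruning. We show that
$$F_{i-1}\sqsubseteq\mathbb M_iF_i. \tag{1}$$
Fix an assignment to $Y_1,\dots,Y_{i-1}$ and omit it from the notation.

*Chance variable.* Take $p$, $s$ and $\psi'$ from the algorithm, putting $\psi'=\psi$ if $\psi$ does not involve $Y_i$. Let $r$ be the product of the members of $\Phi_i$ not involving $Y_i$. With $\psi$ ranging over $\Psi_i$,
$$F_i(x)=r\,p(x)\sum_\psi\psi(x),\qquad F_{i-1}=rs\sum_\psi\psi' .$$
If $s=0$, then every $p(x)$ is $0$, and both sides of (1) are $\{0\}$.

Otherwise the weights $w_x=s^{-1}p(x)$ sum to $1$, and every $\psi$ satisfies
$$\psi'\sqsubseteq\sum_xw_x\psi(x).$$
Indeed, if $\psi$ involves $Y_i$, the left side is the right side evaluated with pruning. If it does not, this is Lemma 1(iv). Summing over $\psi$ and multiplying by $rs$ gives
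$$F_{i-1}\;\sqsubseteq\; rs\sum_\psi\sum_xw_x\psi(x)\;=\;\sum_xr\,p(x)\sum_\psi\psi(x)\;=\;\sum_xF_i(x).$$

*Decision variable.* By Proposition 1, $\prod\Phi_i$ takes the same value $r=\prod\Phi_{i-1}$ at every value $d$ of $Y_i$. Let $A$ be the sum of the members of $\Psi_i$ not involving $Y_i$, and let $B_d$ be the sum of the others at $d$. Allowing for pruning,
$$F_{i-1}\;\sqsubseteq\; r\Big(A+\bigcup_dB_d\Big)\;=\;\bigcup_dr(A+B_d)\;=\;\bigcup_dF_i(d).$$

This proves (1). Now $F_n=V_n$, and $F_i\sqsubseteq V_i$ implies
$$F_{i-1}\sqsubseteq\mathbb M_iF_i\sqsubseteq\mathbb M_iV_i=V_{i-1}.$$
Hence $R\sqsubseteq F_0\sqsubseteq V_0$. $\square$

**Remark 1.** Pruning enters the proof only through the fact that it yields a core. The theorem therefore still holds if the algorithm discards any values dominated by convex combinations of the values it keeps.

**Remark 2.** The argument also gives the single-valued result [1, Theorem 3]. Use elements of $U$ in place of sets, without pruning. Replace union by a commutative and associative operation over which addition and scalar multiplication distribute. The proof of (1) then holds with equality throughout, with $u=\sum_xw_xu$ in place of Lemma 1(iv).

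## 6. Related Work

The framework, the algorithm, the equivalence and the theorem are due to Wilson and Marinescu [1, 2], whose proof is the only one we know in this generality. Marinescu, Razak and Wilson [3] treat real utility vectors and refer to [2] for details. The algorithm descends from those of Jensen, Jensen and Dittmer [4] and Dechter [5]. Our calculation for one elimination step follows the pattern of [4] and [1, Theorems 1 and 2]. Proposition 2 is [1, Proposition 11], with a condensed form of the same argument.

The base case of Proposition 1 is barren node removal, which goes back to Shachter [6] and is also used in [1, Lemma 37]. Lemma 1 of [4] states, without proof, an independence property for marginals of the full joint distribution. It is standard that intermediate functions in variable elimination are marginals of products of input tables [7, Chapter 9]. Our simplification is to quantify over subcollections, so that these products never have to be identified.

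The idea of repairing distributivity through convexity is that of [1, 2]. Bonchi and Santamaria [8] give a general theory of convex subsets of semimodules over positive semifields. For real vectors, cores are closely related to convex coverage sets [9], and parts (ii) and (iii) of Lemma 1 are one-sided versions of facts in [1, Propositions 6 and 8]. Pralet, Verfaillie and Schiex [10] develop a different algebraic framework, with totally ordered utilities.

## 7. Conclusion

Under the axioms of Wilson and Marinescu, the correctness of variable elimination follows from two observations. Independence of a decision holds for every suitably summed subcollection of the uncertainty functions, and elimination preserves this. Each step of the algorithm then produces a core of the corresponding unfactored step. The output is therefore a set of attainable expected utilities whose convex combinations dominate the expected utility of every policy.

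## References

[1] N. Wilson, R. Marinescu, An axiomatic framework for influence diagram computation with partially ordered preferences, International Journal of Approximate Reasoning 125 (2020) 73–117.

[2] N. Wilson, R. Marinescu, An axiomatic framework for influence diagram computation with partially ordered utilities, in: Principles of Knowledge Representation and Reasoning (KR), 2012, pp. 210–220.

[3] R. Marinescu, A. Razak, N. Wilson, Multi-objective influence diagrams, in: Uncertainty in Artificial Intelligence (UAI), 2012, pp. 574–583.

[4] F. Jensen, F. V. Jensen, S. L. Dittmer, From influence diagrams to junction trees, in: Uncertainty in Artificial Intelligence (UAI), 1994, pp. 367–373.

[5] R. Dechter, A new perspective on algorithms for optimizing policies under uncertainty, in: Artificial Intelligence Planning Systems (AIPS), 2000, pp. 72–81.

[6] R. D. Shachter, Evaluating influence diagrams, Operations Research 34 (6) (1986) 871–882.

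[7] D. Koller, N. Friedman, Probabilistic Graphical Models: Principles and Techniques, MIT Press, 2009.

[8] F. Bonchi, A. Santamaria, Convexity via weak distributive laws, arXiv:2108.10718, 2021.

[9] D. M. Roijers, P. Vamplew, S. Whiteson, R. Dazeley, A survey of multi-objective sequential decision-making, Journal of Artificial Intelligence Research 48 (2013) 67–113.

[10] C. Pralet, G. Verfaillie, T. Schiex, An algebraic graphical model for decision with uncertainties, feasibilities, and utilities, Journal of Artificial Intelligence Research 29 (2007) 421–489.
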